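# Sharp Lower Bounds on the Cost of a Small Backward Error for Least-Squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the least-squares solver LSMB of Hallman and Gu can be improved in the worst case. The setting is exact arithmetic, with matrices of unrestricted dimension that are accessed through products with $A$ and $A^T$, and with backward errors that perturb only $A$. For $\|A\|_2\le1$, the smallest backward error that can be guaranteed with $2k$ products is exactly $\sin(\pi/(4k+2))$, with or without randomization. The same value is optimal for symmetric linear systems. To reach backward error $\epsilon\|A\|_F$, deterministic algorithms need exactly $(\pi/\epsilon)^{2/3}+O(1)$ products, and randomized algorithms need the same order. The simplest form of LSMB, which returns either the LSQR or the LSMR iterate, is asymptotically within 13% of the optimal worst-case cost in the 2-norm. In the Frobenius norm it is within 9% of the optimal deterministic cost.

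**Key words.** least-squares problem, backward error, LSQR, LSMR, LSMB, Golub–Kahan process, matrix-vector complexity

**AMS subject classifications.** 65F10, 65F20, 65Y20, 68Q17

## 1. Introduction

We study algorithms that, given $b\in\mathbb R^m$ and the ability to compute products $Av$ and $A^Tu$ with a matrix $A\in\mathbb R^{m\times n}$, approximately solve
$$\min_x\|Ax-b\|.$$
The quality of an answer $x$ is measured by its backward error $\mu(x)$, the size of the smallest change to $A$ that makes $x$ exact.

Hallman and Gu [10] designed LSMB to minimize an estimate of this error. They found that its iterates lie on the segment between those of LSQR [14] and LSMR [7], and that its estimate improves on the better of theirs by at most a factor of $\sqrt2$. They concluded that it may be simpler to run the two older methods together.

That analysis concerns one error estimate on one segment. It leaves open whether a different method could do much better. Such a method might use the rest of the Krylov subspace, leave the subspace altogether, or make random choices.

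We show that in the worst case there is little left to gain, and we find out how much. The table gives the number of products needed to reach a relative backward error $\epsilon\to0$ on every problem, whatever its dimension, rank, or condition number. Randomized algorithms must succeed with probability at least $1/2$. The *endpoint rule* is the form of LSMB that returns whichever of the LSQR and LSMR iterates has the smaller error bound (section 3).

| | $\mu(x)\le\epsilon\lVert A\rVert_2$ | $\mu(x)\le\epsilon\lVert A\rVert_F$ |
|---|---|---|
| Best deterministic algorithm | $\pi/(2\epsilon)+O(1)$ | $(\pi/\epsilon)^{2/3}+O(1)$ |
| Best randomized algorithm | $\pi/(2\epsilon)+O(1)$ | $\Theta(\epsilon^{-2/3})$ |
| Endpoint rule (upper bound) | $\sqrt\pi/\epsilon+O(1)$ | $(2\sqrt\pi/\epsilon)^{2/3}+O(1)$ |

The last row exceeds the first by the factors $2/\sqrt\pi\approx1.128$ and $(4/\pi)^{1/3}\approx1.084$. The Frobenius norm is the one used in the stopping rules of [7, 10, 14].

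Our argument also applies to symmetric linear systems. Their cost was recently placed between $(e^{-1}-o(1))/\epsilon$ and $5/\epsilon$ products [5]. When $\|A\|_2$ is known, we show that it is $\pi/(2\epsilon)+O(1)$.

**1.1. Overview.** Section 2 recalls the Golub–Kahan process, and section 3 discusses the backward error and earlier work. Section 4 proves the lower bounds. Section 5 gives algorithms that attain them. Section 6 analyzes the endpoint rule, and section 7 concludes.

**1.2. Notation.** For vectors, $\|\cdot\|$ is the 2-norm; matrix norms carry a subscript. The vector $e_j$ is the $j$th coordinate vector, $P_{\mathcal S}$ is the orthogonal projector onto $\mathcal S$, and $r=b-Ax$. Throughout, $k\ge1$ and
$$N=2k+1,\qquad \epsilon_k=\sin\frac{\pi}{2N}=\cos\frac{k\pi}{N}.$$
An *algorithm* may choose each product adaptively and may return any vector. Only products are counted.

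## 2. The Golub–Kahan process, LSQR, and LSMR

The Golub–Kahan process [8] generates unit vectors from $\beta_1u_1=b$, $\alpha_1v_1=A^Tu_1$, and
$$\beta_{j+1}u_{j+1}=Av_j-\alpha_ju_j,\qquad \alpha_{j+1}v_{j+1}=A^Tu_{j+1}-\beta_{j+1}v_j .$$
Thus $k$ iterations cost $N$ products. If a coefficient vanishes, LSQR returns an exact solution, so we assume that all coefficients are positive.

Let $L_{k+1}$ be lower bidiagonal with diagonal $\alpha_1,\dots,\alpha_{k+1}$ and subdiagonal $\beta_2,\dots,\beta_{k+1}$, and let $B_k$ consist of its first $k$ columns. The matrices $U_j=(u_1,\dots,u_j)$ and $V_j=(v_1,\dots,v_j)$ have orthonormal columns, and
$$AV_k=U_{k+1}B_k,\qquad A^TU_{k+1}=V_{k+1}L_{k+1}^T. \tag{2.1}$$
In particular $\|L_{k+1}\|_2\le\|A\|_2$ and $\|L_{k+1}\|_F\le\|A\|_F$.

Over $\mathcal K_k=\operatorname{Span}(V_k)$, the LSQR iterate $x_k^C$ minimizes $\|r\|$ and the LSMR iterate $x_k^M$ minimizes $\|A^Tr\|$. The recurrences of [10] provide both for the cost of LSMR, together with the scalars
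$$\omega_k^C=\frac{\|r_k^C\|}{\|x_k^C\|},\qquad \widehat\rho_{k+1}=\frac{\|A^Tr_k^M\|}{\|r_k^C\|}.$$

## 3. The backward error

**Definition 3.1.** For $0<\tau\le\infty$, the backward error $\mu(x,\tau)$ is the minimum of $\|[\Delta A,\ \tau\Delta b]\|_F$ over all perturbations such that $x$ minimizes $\|(A+\Delta A)x-(b+\Delta b)\|$. The case $\tau=\infty$ means $\Delta b=0$, and we write $\mu(x)=\mu(x,\infty)$.

The corresponding error for the linear system $Ax=b$ is
$$\omega(x,\tau)=\|r\|/(\tau^{-2}+\|x\|^2)^{1/2}.$$
We need two standard facts. First, the perturbations $rx^T/\|x\|^2$ and $-rr^TA/\|r\|^2$ (see [16] and [10, sect. 3.1]) show that
$$\mu(x,\tau)\le\mu(x)\le\min\left\{\frac{\|r\|}{\|x\|},\frac{\|A^Tr\|}{\|r\|}\right\}. \tag{3.1}$$
Second, if $A$ is square, then
$$\mu(x,\tau)\ge\min\{\omega(x,\tau),\sigma_{\min}(A)\}. \tag{3.2}$$
Indeed, a perturbation smaller than $\sigma_{\min}(A)$ leaves $A$ nonsingular. Then $r=\Delta A\,x-\Delta b$, so the perturbation has norm at least $\omega(x,\tau)$.

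The *endpoint rule* returns $x_k^C$ if $\omega_k^C\le\widehat\rho_{k+1}$, and $x_k^M$ otherwise. In the notation of [10], it restricts the LSMB parameter $\gamma$ to $\{0,1\}$. By (3.1) and $\|r_k^M\|\ge\|r_k^C\|$, its backward error is at most
$$\psi_k=\min\{\omega_k^C,\widehat\rho_{k+1}\}.$$

**3.1. Earlier bounds.** Work on the least-squares backward error has concentrated on evaluating it for a given $x$; see [17, 11] and, recently, [9]. The closest results on the cost of making an error small concern linear systems.

- In 1983, Nemirovsky and Yudin [13] used adversarial oracles to show that Krylov methods are nearly optimal among deterministic algorithms. Chou [3] and Nemirovsky [12] developed this approach.

- In 2020, Braverman et al. [1] obtained lower bounds for randomized algorithms from the unobserved part of a random matrix. Chewi et al. [2] later used randomly rotated matrices with highly repeated eigenvalues. In 2026, Dereziński, Epperly, and Meyer [4] used the latter method to show that a relative residual $\epsilon$ requires $\Omega(\operatorname{cond}(A)\log(1/\epsilon))$ products. For that problem, randomization does not even improve the leading constant; see the discussion in [5, sect. 2.2].

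- In 2026, Dereziński, Nakatsukasa, and Rebrova [6] began the study of convergence rates for $\omega(x,\infty)/\|A\|_2$ that do not depend on conditioning. They obtained the rate $O(k^{-2})$ for positive semidefinite systems, and a randomized method for general systems that uses $O(\log(n)/\epsilon)$ products.

- Later in 2026, Dereziński, Mahoney, Meyer, and Musco [5] showed that deterministic algorithms need $\Omega(n)$ products to make the same error small for general systems. They also proved the bounds for symmetric systems quoted in section 1. Their upper bound chooses between an approximation to $1/\lambda$ and a polynomial concentrated near zero.

These results already suggest the order $1/\epsilon$ for the 2-norm. Our contributions are the exact constants and the Frobenius-norm complexity.

The oracle in section 4.2 follows the ideas of [2, 3, 13]. It is arranged so that no products are lost, whereas the general reduction in [5, Thm. 4.4] loses a factor of four. Section 5.1 uses a choice between two polynomials, as in [5], and identifies an optimal pair.

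## 4. Lower bounds

**4.1. A model problem.** Let $J_k$ be the symmetric tridiagonal matrix of order $2k+2$ with zero diagonal and with the $N$ off-diagonal entries
$$1/\sqrt2,\ 1/2,\ \dots,\ 1/2,\ 1/\sqrt2 .$$
Listing the odd-numbered coordinates first turns $J_k$ into $\left(\begin{smallmatrix}0&C_k\\C_k^T&0\end{smallmatrix}\right)$. Here $C_k$ is lower bidiagonal of order $k+1$. Its first and last diagonal entries are $1/\sqrt2$, and its other nonzero entries are $1/2$.

**Lemma 4.1.** *Let $H$ be $C_k$ or $J_k$. Then $\|H\|_2=1$ and $\sigma_{\min}(H)=\epsilon_k$. If the last entry of $y$ is zero, then*
$$\|e_1-Hy\|\ge\max\{\epsilon_k\|y\|,\ N^{-1/2}\}. \tag{4.1}$$

*Proof.* For $\theta=j\pi/N$ with $0\le j\le N$, the vector
$$\bigl(1/\sqrt2,\ \cos\theta,\ \dots,\ \cos((N-1)\theta),\ \cos(N\theta)/\sqrt2\bigr)^T$$
is an eigenvector of $J_k$ with eigenvalue $\cos\theta$. This gives the extreme singular values of both matrices.

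Let $H=C_k$. Deleting the first row and last column leaves a $k\times k$ bidiagonal matrix whose nonzero entries are all $1/2$. Its singular values are the positive eigenvalues of the tridiagonal Toeplitz matrix of order $2k$ with rows $(1/2,0,1/2)$. These are $\cos(j\pi/N)$ for $1\le j\le k$, so $\|e_1-C_ky\|\ge\epsilon_k\|y\|$.

The vector $(1,-\sqrt2,\sqrt2,\dots)^T\in\mathbb R^{k+1}$ has norm $\sqrt N$ and is orthogonal to the first $k$ columns of $C_k$. Its inner product with $e_1-C_ky$ is therefore $1$, which gives the second bound.

For $H=J_k$, apply these bounds to
$$\|e_1-J_ky\|^2=\|e_1-C_ky_{\rm even}\|^2+\|C_k^Ty_{\rm odd}\|^2. \qquad\square$$

**4.2. Hiding the model problem.** Lemma 4.1 and (3.2) already give a lower bound for Krylov methods. To treat every algorithm, we embed $H$ in a larger matrix and rotate it. Put
$$\epsilon_k(\tau)=\bigl(\epsilon_k^{-2}+N\tau^{-2}\bigr)^{-1/2},$$
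so that $\epsilon_k(\infty)=\epsilon_k$.

**Theorem 4.2.** *Consider an algorithm that makes at most $2k$ products and returns $x$. Let $b=e_1$ and $0<\tau\le\infty$.*

(a) *If the algorithm is deterministic, there is a square matrix $A$ of order $3k+2$ with*
$$\|A\|_2=1,\qquad \|A\|_F^2=\frac{N+2}{4}+N\epsilon_k^2,\qquad \mu(x,\tau)\ge\epsilon_k(\tau).$$

(b) *If the algorithm is randomized and $0<\eta<1$, there is a square matrix $A$ of order $O(k^4/\eta^3)$ with $\|A\|_2=1$ such that $\mu(x,\tau)\ge\epsilon_k(\tau)/(1+\eta)$ with probability at least $1-\eta$.*

*The same lower bounds hold for $\omega(x,\tau)$, and they hold even if the algorithm is told the singular values of $A$. They also hold with $A$ symmetric and $\|A\|_2=1$, with a different order and Frobenius norm in* (a).

*Proof.* Take $H=C_k$, of order $\ell=k+1$. We choose a matrix $\widehat A$, a unit vector $\hat b$, auxiliary vectors $z_1,\dots,z_N$, and subspaces $\mathcal F_t$ as follows.

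- For (a), let $\widehat A=H\oplus\epsilon_kI_N$, $\hat b=e_1$, $z_t=e_{\ell+t}$, and $\mathcal F_t=\operatorname{Span}(z_1,\dots,z_t)$. Write $\hat e_j=e_j$.

- For (b), let $d=\lceil2N^2\ell/\eta^3\rceil$ and identify vectors with $\ell\times d$ matrices. Let $\widehat A$ be the map $Y\mapsto HY$. Fix a unit vector $c\in\mathbb R^d$, write $\hat e_j=e_jc^T$, and let $\hat b=\hat e_1$. The $z_t$ are independent standard Gaussian matrices. The space $\mathcal F_t$ consists of all matrices whose rows lie in the span of the rows of $z_1,\dots,z_t$.

In both cases $\mathcal F_t$ contains $z_1,\dots,z_t$ and is invariant under $\widehat A$ and $\widehat A^T$. Also $\|\widehat A\|_2=1$ and $\sigma_{\min}(\widehat A)=\epsilon_k$.

*The oracle.* We construct $A=U\widehat AV^T$ while the algorithm runs. The maps $U$ and $V$ are isometries defined on growing subspaces $\mathcal U$ and $\mathcal V$. Initially $\mathcal U=\operatorname{Span}(\hat b)$, $U\hat b=b$, and $\mathcal V=\{0\}$. If the $t$th request is for $Av$, we take two steps.

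1. If $v\notin V\mathcal V$, extend $V$. It maps the normalized component of $z_t$ orthogonal to $\mathcal V$ to the normalized component of $v$ orthogonal to $V\mathcal V$.
2. Let $w=\widehat AV^{-1}v$. If $w\notin\mathcal U$, extend $U$. It maps the normalized component of $w$ orthogonal to $\mathcal U$ to a unit vector orthogonal to $U\mathcal U$, chosen arbitrarily in (a) and uniformly at random in (b). Return $Uw$.

Requests for $A^Tu$ are treated symmetrically. To the output $x$ we apply only step 1, using $z_N$. We then complete $U$ and $V$ to orthogonal matrices, uniformly at random in (b). All answers agree with the resulting $A$.

Now $He_j\in\operatorname{Span}(e_j,e_{j+1})$ and $H^Te_j\in\operatorname{Span}(e_{j-1},e_j)$. By induction, after $t$ requests
$$\mathcal U\subseteq\operatorname{Span}(\hat e_1,\dots,\hat e_{\lfloor t/2\rfloor+1})+\mathcal F_t,\qquad \mathcal V\subseteq\operatorname{Span}(\hat e_1,\dots,\hat e_{\lceil t/2\rceil})+\mathcal F_t.$$
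In (a), the vector $z_{t+1}$ is therefore orthogonal to both spaces, so step 1 is well defined. In (b) it is well defined almost surely. Since $t\le2k$,
$$V^Tx\in\operatorname{Span}(\hat e_1,\dots,\hat e_{\ell-1})+\mathcal F_N. \tag{4.2}$$

*Part* (a). Write $V^Tx=(y,y')$ with $y\in\mathbb R^\ell$. By (4.2), $y_\ell=0$, and (4.1) gives
$$\|r\|^2=\|e_1-Hy\|^2+\epsilon_k^2\|y'\|^2\ge\max\{\epsilon_k^2\|x\|^2,\ 1/N\}.$$
Hence $\omega(x,\tau)\ge\epsilon_k(\tau)$, and (3.2) gives the same bound for $\mu$. The Frobenius norm is read off from $\widehat A$.

*Part* (b). Suppose that a matrix is uniformly distributed among the orthogonal extensions of a partial isometry. A unit vector orthogonal to the domain then has an image that is uniform on the unit sphere orthogonal to the range. The same holds for preimages. After either one is revealed, the matrix is uniform among the extensions of the enlarged isometry.

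Steps 1 and 2 sample exactly these distributions. The experiment therefore has the same law as one in which $U$ and $V$ are drawn in advance, independently of the algorithm, and uniformly subject to $U\hat b=b$.

The $N\ell$ rows of $z_1,\dots,z_N$ span a uniformly random subspace $F\subseteq\mathbb R^d$. Thus $\delta=\|P_Fc\|$ satisfies $\mathbb E\delta^2=N\ell/d$. By Markov's inequality, $\delta^2\le\eta^2/(2N)$ with probability at least $1-\eta$. Assume this event.

Let $Y=V^Tx$, let $R=e_1c^T-HY$ be the rotated residual, and let $P=I-P_F$. By (4.2) there is a vector $y$ with $y_\ell=0$ such that
$$YP=y(Pc)^T,\qquad RP=(e_1-Hy)(Pc)^T.$$
Lemma 4.1 gives
$$\epsilon_k\|YP\|_F\le\|RP\|_F,\qquad \|R\|_F^2\ge\frac{1-\delta^2}{N},\qquad \epsilon_k\|YP_F\|_F\le\|HYP_F\|_F\le\|RP_F\|_F+\delta.$$
The middle inequality implies $\delta\le\eta\|r\|$ and $\|r\|^{-2}\le(1+\eta)^2N$. The other two imply
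$$\epsilon_k\|x\|\le\|r\|+\delta\le(1+\eta)\|r\|.$$
Therefore $\omega(x,\tau)\ge\epsilon_k(\tau)/(1+\eta)$, and (3.2) applies again. Since this has probability at least $1-\eta$ for random $A$, it does so for some fixed $A$.

In both parts the singular values were fixed beforehand, so they may be disclosed.

*Symmetric matrices.* Take $H=J_k$ and $\ell=2k+2$, and use a single isometry $U=V$ with $U\hat b=b$. After $t$ requests its domain lies in $\operatorname{Span}(\hat e_1,\dots,\hat e_{t+1})+\mathcal F_t$. Thus (4.2) still holds, and the rest of the proof is unchanged. $\square$

For $\tau\ge\|A\|_2/\|b\|=1$ we have $\epsilon_k(\tau)=\epsilon_k(1-O(1/k))$. Allowing comparable relative perturbations of $b$ therefore does not change the leading constants in Theorem 4.2.

**4.3. Randomized algorithms and the Frobenius norm.** The matrices in Theorem 4.2(b) have large Frobenius norm, so we need a second example, of order $O(k)$. We use a Gaussian matrix.

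We rely on the following standard property (cf. [1] and [5, sect. 4.1]). Suppose that a standard Gaussian matrix $X$ has been multiplied adaptively by vectors spanning $\mathcal V$, and $X^T$ by vectors spanning $\mathcal U$. Conditional on the answers, $P_{\mathcal U^\perp}XP_{\mathcal V^\perp}$ is a standard Gaussian map from $\mathcal V^\perp$ to $\mathcal U^\perp$. This follows by induction from orthogonal invariance.

**Lemma 4.3.** *Let $X\in\mathbb R^{(n-1)\times n}$ be standard Gaussian, with unit null vector $w$. If an algorithm makes $M<n-1$ products with $X$ or $X^T$ and returns a unit vector $x$, then*
$$\mathbb E(x^Tw)^2\le\frac{M+1}{n-M}.$$

*Proof.* Fix the algorithm's random choices, and count $Xx$ as product $M+1$. At the end $x\in\mathcal V$. It therefore suffices to show that each product increases $\mathbb E\|P_{\mathcal V}w\|^2$ by at most $1/(n-M)$.

Condition on the history before a product that enlarges $\mathcal V$ by a unit vector $v\perp\mathcal V$. The increase is $(v^Tw)^2$. The space $\mathcal W=\mathcal U+X\mathcal V$ is determined by the history and has dimension $j\le M$.

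Condition also on $P_{\mathcal W}X$. Its null space $\mathcal Z$ contains $w$ and almost surely has dimension $n-j$. The remaining part $X'=P_{\mathcal W^\perp}X$ vanishes on $\mathcal V$. It is a standard Gaussian map from $\mathcal V^\perp$ to $\mathcal W^\perp$.

If $\mathcal Z\cap\mathcal V\ne\{0\}$, then $X$ annihilates this intersection. So $w\in\mathcal V$, and the increase is zero.

Otherwise $P=P_{\mathcal V^\perp}$ is injective on $\mathcal Z$. The restriction of $X'$ to $P\mathcal Z$ is then an $(n-j-1)\times(n-j)$ standard Gaussian matrix with null vector $Pw$. The line through $Pw$ is thus uniformly distributed in $P\mathcal Z$. Since $v^Tw=v^TPw$ and $\|Pw\|\le1$, the expected increase is at most $1/(n-j)$. $\square$

**Theorem 4.4.** *For every randomized algorithm that makes at most $M$ products, there is a square matrix $A$ of order $n=11(M+1)$ such that, for $b=e_1$,*
$$\mu(x)\ge10^{-3}(M+1)^{-3/2}\|A\|_F$$
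*with probability greater than $1/2$.*

*Proof.* Let $A$ be standard Gaussian. Give the algorithm its first row, and let $X$ consist of the other rows, with unit null vector $w$.

Since $XX^T$ is a principal submatrix of $AA^T$, the nonzero singular values of $X$ are at least $\sigma_{\min}(A)$. Hence
$$\|r\|\ge\|Xx\|\ge\sigma_{\min}(A)\bigl(\|x\|^2-(x^Tw)^2\bigr)^{1/2}. \tag{4.3}$$
We exclude three events.

- By Lemma 4.3 and Markov's inequality, $(x^Tw)^2>\|x\|^2/2$ has probability at most $1/5$.
- By [15, Thm. 3.3], $\Pr(\|A^{-1}\|_2\ge t)\le2.35\sqrt n/t$ for $t>0$. So $\sigma_{\min}(A)\le1/(12\sqrt n)$ has probability less than $1/5$.
- By Chebyshev's inequality, $\|A\|_F^2>2n^2$ has probability at most $2/n^2<1/50$.

Outside these events, (3.2) and (4.3) give
$$\mu(x)\ge\sigma_{\min}(A)/\sqrt2\ge\|A\|_F/(24n^{3/2}).$$
Finally $24\cdot11^{3/2}<10^3$, and averaging yields a fixed $A$. $\square$

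## 5. Attaining the lower bounds

Each algorithm in this section prepares two iterates, one for each bound in (3.1), and returns one of them.

**5.1. An exactly optimal pair.** Suppose that $\|A\|_2\le1$, and write $\epsilon=\epsilon_k$ in this subsection. Let $b_i$ be the coordinates of $b$ in an orthonormal eigenbasis of $AA^T$, with eigenvalues $\sigma_i^2\in[0,1]$.

Let $R$ be an even polynomial of degree at most $2k$ with $R(0)=1$. Writing $R(\lambda)=1-\lambda^2\varphi(\lambda^2)$ defines an iterate $x=\varphi(A^TA)A^Tb$, for which
$$\|r\|^2=\sum_iR(\sigma_i)^2b_i^2,\quad \|A^Tr\|^2=\sum_i\sigma_i^2R(\sigma_i)^2b_i^2,\quad \|x\|^2=\sum_i\sigma_i^2\varphi(\sigma_i^2)^2b_i^2. \tag{5.1}$$

Let $T(\lambda)=\sin(N\arcsin\lambda)$, which is the Chebyshev polynomial of degree $N$ up to sign. It is odd and satisfies
$$T(\epsilon)=1,\qquad T'(\pm\epsilon)=0,\qquad T'(0)=N,\qquad (1-\lambda^2)T'^2=N^2(1-T^2).$$
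Split the polynomial $h=(1-T)/(\epsilon-\lambda)$ into its even and odd parts, $h=h_e+h_o$, and define
$$R_1=\epsilon h_e,\qquad R_2=\frac{\epsilon^2(1-\lambda^2)T'}{N(\epsilon^2-\lambda^2)}.$$
Both are even polynomials of degree at most $2k$ that equal $1$ at zero. Let $x_1,x_2$ be their iterates and $r_1,r_2$ their residuals. The algorithm is as follows.

1. (Build the Krylov sequence) Compute $A^Tb,\ AA^Tb,\ \dots,\ (AA^T)^kb$, using $2k$ products.
2. (Form the candidates) Obtain $x_1,x_2,r_1,r_2$ as linear combinations of these vectors and $b$.
3. (Choose) Return $x_1$ if $\|r_1\|\le\epsilon\|x_1\|$, and $x_2$ otherwise.

**Theorem 5.1.** *If $\|A\|_2\le1$, this algorithm returns $x$ with $\mu(x)\le\epsilon_k$. If $A$ is also symmetric, the same $2k$ products yield $x$ with $\|b-Ax\|\le\epsilon_k\|x\|$.*

*Proof.* The even part of $(\epsilon-\lambda)h=1-T$ is $\epsilon h_e-\lambda h_o=1$. Hence $(1-R_1)/\lambda=-h_o$. By (5.1), the quantity $\Gamma=\|r_1\|^2-\epsilon^2\|x_1\|^2$ equals $\sum_iW(\sigma_i)b_i^2$, where
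$$W=\epsilon^2(h_e^2-h_o^2)=\epsilon^2h(\lambda)h(-\lambda)=\frac{\epsilon^2(1-T^2)}{\epsilon^2-\lambda^2}.$$
The differential identity for $T$ gives $(\lambda^2-\epsilon^2)R_2^2=-\epsilon^2(1-\lambda^2)W$. Consequently
$$(\lambda^2-\epsilon^2)R_2^2+\epsilon^2(1-\epsilon^2)W=-\epsilon^4(1-T^2)\le0\quad\text{on }[0,1].$$
Summing with the weights $b_i^2$ yields
$$\|A^Tr_2\|^2\le\epsilon^2\|r_2\|^2-\epsilon^2(1-\epsilon^2)\Gamma. \tag{5.2}$$
If $\Gamma\le0$, then $\mu(x_1)\le\epsilon$ by (3.1). If $\Gamma>0$, then $\mu(x_2)<\epsilon$ by (3.1) and (5.2).

For symmetric $A$, only the case $\Gamma>0$ needs attention. There (5.2) gives a computable $\epsilon'<\epsilon$ with $\|Ar_2\|\le\epsilon'\|r_2\|$, and $r_2\ne0$. Return the multiple $x$ of $r_2$ with norm $\|b\|/(\epsilon-\epsilon')$. Then $\|b-Ax\|\le\|b\|+\epsilon'\|x\|=\epsilon\|x\|$. $\square$

Theorems 4.2 and 5.1 give the exact answer in the 2-norm.

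**Corollary 5.2.** *Over all problems with $\|A\|_2\le1$, the smallest bound on $\mu(x)$ that can be guaranteed with $2k$ products is $\sin(\pi/(4k+2))$. No randomized algorithm guarantees a smaller bound with any fixed positive probability. Both statements also hold for $\omega(x,\infty)$ over symmetric linear systems with $\|A\|_2\le1$.*

**5.2. Filtered iterates.** We next give methods that need no bound on $A$ and that also handle the Frobenius norm. They use the $N$ products of $k$ Golub–Kahan iterations.

Let $D=\operatorname{diag}(1,-1,1,\dots)$, and set $L=DL_{k+1}D$, $U=U_{k+1}D$, and $V=V_{k+1}D$. By (2.1), every $x\in\mathcal K_k$ has the form
$$x=Vy,\quad y_{k+1}=0,\qquad r=Ut,\quad t=\beta_1e_1-Ly,\qquad A^Tr=VL^Tt.$$

Let $q\in\mathbb R^{k+1}$ be the positive unit vector with $\alpha_jq_j=\beta_{j+1}q_{j+1}$ for $j\le k$. It is orthogonal to the first $k$ columns of $L$, which are independent. So $t$ ranges over the hyperplane
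$$q^Tt=\beta_1q_1. \tag{5.3}$$
Define
$$\xi_j=\frac1{\alpha_jq_j}\quad(1\le j\le k+1),\qquad p_j=\sum_{i>j}q_i^2\quad(0\le j\le k+1).$$
Then $1=p_0>p_1>\dots>p_{k+1}=0$, and
$$\alpha_j\xi_j=1/q_j\quad(j\ge1),\qquad \beta_j\xi_{j-1}=1/q_j\quad(j\ge2). \tag{5.4}$$

The numbers $\beta_1q_1\xi_j$ are the coordinates of Craig's iterate. That LSQR is obtained by damping them is an instance of residual smoothing [18], and the change of variables is the classical one that identifies a Jacobi matrix with a Stieltjes string. We will vary the damping.

For $f\in C^1[0,1]$, let $y(f)$ have entries $\xi_jf(p_j)$, and let $\|f'\|$ be the norm in $L^2(0,1)$. By (5.4),
$$\left(\frac{f(1)}{q_1}e_1-Ly(f)\right)_j=\frac{f(p_{j-1})-f(p_j)}{q_j}. \tag{5.5}$$
Since $q_j^2=p_{j-1}-p_j$, the Cauchy–Schwarz inequality shows that this vector has norm at most $\|f'\|$.

Call $f$ a *filter* if $f(0)=0$, $f(1)=1$, and $f>0$ on $(0,1]$. Write $g(p)=f(1-p)$.

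**Lemma 5.3.** *Each filter defines iterates $x',x''\in\mathcal K_k$ with*
$$\frac{\|r'\|}{\|x'\|}\le\frac{\|f'\|}{\|y(f)\|},\qquad \frac{\|A^Tr''\|}{\|r''\|}\le\frac{\|f'\|}{\|y(g)\|}.$$
*For $f(p)=p$ they are $x_k^C$ and $x_k^M$, and*
$$\omega_k^C=1/\|y(p)\|,\qquad \widehat\rho_{k+1}=1/\|y(1-p)\|.$$

*Proof.* Let $x'=\beta_1q_1Vy(f)$. It lies in $\mathcal K_k$ because $f(0)=0$, and (5.5) gives the first bound.

For the second, (5.5) gives $\|Ly(g)\|\le\|f'\|$ and $Ly(1-p)=q$. Let $t=L^{-T}y(g)$. Then
$$q^Tt=y(1-p)^Ty(g)>0,$$
so a multiple of $t$ satisfies (5.3). Let $x''$ be the corresponding iterate. Since $\|y(g)\|^2=t^TLy(g)\le\|t\|\,\|f'\|$,
$$\frac{\|A^Tr''\|}{\|r''\|}=\frac{\|y(g)\|}{\|t\|}\le\frac{\|f'\|}{\|y(g)\|}.$$

Now let $f(p)=p$. By (5.5), the residual coordinates of $x'$ are $\beta_1q_1q$, the shortest vector satisfying (5.3). Thus $x'=x_k^C$ and $\|r_k^C\|=\beta_1q_1$.

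The constraint (5.3) can also be written as $y(1-p)^T(L^Tt)=\beta_1q_1$. So $\|L^Tt\|$ is smallest when $L^Tt$ is parallel to $y(1-p)$. Hence $x''=x_k^M$ and $\|A^Tr_k^M\|=\beta_1q_1/\|y(1-p)\|$. $\square$

**Theorem 5.4.** *Return $x=x'$ if $\|y(f)\|\ge\|y(g)\|$, and $x=x''$ otherwise. Then*
$$\mu(x)\le c_f\min\left\{\frac{\|A\|_2}{N},\frac{2\|A\|_F}{N^{3/2}}\right\},\qquad c_f^2=\frac{2\|f'\|^2}{\min_{[0,1]}(f^2+g^2)}.$$
*For $f(p)=\sin(\pi p/2)$, the constant is $c_f=\pi/2$.*

*Proof.* We have $\|y(f)\|^2+\|y(g)\|^2\ge\|\xi\|^2\min(f^2+g^2)$. Lemma 5.3 and (3.1) therefore give $\mu(x)\le c_f/\|\xi\|$.

By (5.4), each of the $N$ nonzero entries of $L_{k+1}$ contributes $1$ to $q^TL_{k+1}\xi$. Hence $N\le\|A\|_2\|\xi\|$.

For the Frobenius norm, the Cauchy–Schwarz inequality and the inequality between the harmonic and quadratic means give
$$2\|\xi\|\ge\sum_{j=1}^{k+1}\xi_jq_j+\sum_{j=2}^{k+1}\xi_{j-1}q_j=\sum_{j=1}^{k+1}\frac1{\alpha_j}+\sum_{j=2}^{k+1}\frac1{\beta_j}\ge\frac{N^{3/2}}{\|L_{k+1}\|_F}.$$
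For the sine filter, $\|f'\|^2=\pi^2/8$ and $f^2+g^2=1$. $\square$

**Corollary 5.5.** *As $\epsilon\to0$, the optimal worst-case numbers of products are those in the first two rows of the table in section 1.*

*Proof.* The upper bounds follow from Theorem 5.4 with the sine filter.

Given a budget of $M$ products, take $k=\lceil M/2\rceil$, so that $N\le M+2$. For the 2-norm, Theorem 4.2(b) with $\eta\to0$ forces
$$\epsilon\ge\epsilon_k=\frac{\pi}{2N}\bigl(1-O(N^{-2})\bigr).$$
For deterministic algorithms and the Frobenius norm, Theorem 4.2(a) forces
$$\epsilon\ge\frac{\epsilon_k}{\bigl((N+2)/4+N\epsilon_k^2\bigr)^{1/2}}=\frac{\pi}{N^{3/2}}\bigl(1-O(N^{-1})\bigr).$$
Solving for $N$ gives the stated bounds. The remaining entry follows from Theorem 4.4. $\square$

**5.3. Short recurrences.** The sine filter, as described, requires storing $V$. Polynomial filters avoid this at little loss.

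Take $f(p)=(3p-p^3)/2$. Then $\|f'\|^2=6/5$. With $u=p(1-p)\le1/4$,
$$f^2+g^2=1-(3u^2+2u^3)/4\ge121/128.$$
So $c_f=\frac{16}{11}\sqrt{6/5}<1.594$, which is within 1.5% of $\pi/2$.

The numbers $\tilde q_j=q_j/q_1$ and $S_j=\sum_{i\le j}\tilde q_i^2$ do not depend on $k$, and
$$1-p_j=S_j/S_{k+1},\qquad \xi_j=S_{k+1}^{1/2}/(\alpha_j\tilde q_j).$$
Thus $y(f)$ and $y(g)$ are linear combinations of the four vectors $a^{(i)}=(S_j^i/(\alpha_j\tilde q_j))_j$, $0\le i\le3$. Each iteration only appends one entry to each of them. Updating the four vectors $Va^{(i)}$ gives $x'$.

For $x''$, let $R$ be the bidiagonal factor in the QR factorization of the first $k$ columns of $L$. Let $W=V_{:,1:k}R^{-1}$, whose columns are the LSQR search directions up to sign and scaling. The residual coordinates of $x''$ satisfy $L^Tt=\zeta y(g)$, and the first $k$ rows of this equation give
$$x''=x_k^C-\zeta\,WR^{-T}y(g)_{1:k},\qquad \zeta=\frac{\beta_1q_1}{y(1-p)^Ty(g)}.$$
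By forward substitution, each vector $WR^{-T}a^{(i)}_{1:k}$ needs one vector update per iteration. The remaining scalars come from the Gram matrix of the $a^{(i)}$. The method therefore needs eight vectors beyond those of LSQR, and $k$ need not be fixed in advance.

## 6. Error bounds for the endpoint rule

For $f(p)=p$, Theorem 5.4 gives the constant $2$. A geometric argument improves it.

**Theorem 6.1.** *For every $A$ and $b$ for which $k$ iterations are completed,*
$$\psi_k\le\sqrt\pi\,\min\left\{\frac{\|L_{k+1}\|_2}{2k},\frac{2\|L_{k+1}\|_F}{(2k)^{3/2}}\right\}.$$
*In neither bound can $\sqrt\pi$ be replaced by a smaller constant.*

*Proof.* Write $(p_j,1-p_j)=w_j(\cos\theta_j,\sin\theta_j)$, where $w_j>0$ and $0=\theta_0<\dots<\theta_{k+1}=\pi/2$. Let $\Delta_j=\theta_j-\theta_{j-1}$. Taking the determinant of two consecutive points gives
$$q_j^2=p_{j-1}-p_j=w_{j-1}w_j\sin\Delta_j.$$

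Set $s_j=\xi_jw_j$. By Lemma 5.3,
$$\|s\|^2=(\omega_k^C)^{-2}+\widehat\rho_{k+1}^{\,-2}\le2/\psi_k^2. \tag{6.1}$$
By (5.4),
$$\alpha_j\beta_j\,s_js_{j-1}\sin\Delta_j=1\qquad(2\le j\le k+1). \tag{6.2}$$
The sums below run over these $k$ indices, and $\sum\sin\Delta_j\le\pi/2$.

For the 2-norm, (6.2) gives
$$\|L_{k+1}\|_2^2\|s\|^2\ge\sum(\alpha_js_j+\beta_js_{j-1})^2\ge\sum\frac4{\sin\Delta_j}\ge\frac{8k^2}{\pi}.$$
For the Frobenius norm, (6.2) and Hölder's inequality give
$$k^3\le\Bigl(\sum\alpha_j\beta_j\Bigr)\Bigl(\sum s_js_{j-1}\Bigr)\Bigl(\sum\sin\Delta_j\Bigr)\le\frac\pi4\|L_{k+1}\|_F^2\|s\|^2.$$
Both bounds now follow from (6.1).

For sharpness, choose $\theta_j=j\Delta$ with $\Delta=\pi/(2k+2)$. This determines $w_j=1/(\cos\theta_j+\sin\theta_j)$, and hence $p$ and $q$. Take $A=L_{k+1}$ and $b=e_1$, with
$$\alpha_j=\tfrac12,\qquad \beta_{j+1}=\frac{q_j}{2q_{j+1}}=\tfrac12+O(1/k).$$
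Then $\|A\|_2\to1$, $\|A\|_F^2\sim k/2$, and $\xi_j=2/q_j$. Therefore
$$(\omega_k^C)^{-2}=\frac4{\sin\Delta}\sum_{j=1}^{k+1}\frac{w_j}{w_{j-1}}\cos^2\theta_j\sim\frac{4k^2}{\pi}.$$
The same holds for $\widehat\rho_{k+1}^{\,-2}$, with $\sin^2\theta_j$ in place of $\cos^2\theta_j$. So $\psi_k\sim\sqrt\pi/(2k)$, which matches both bounds. $\square$

This proves the last row of the table. In particular, the computable test $\psi_k\le\epsilon\|L_{k+1}\|_F$ is met within
$$\bigl\lceil(\pi/2)^{1/3}\epsilon^{-2/3}\bigr\rceil$$
iterations on every problem. For $\epsilon=10^{-6}$, this is 11,625 iterations.

The sharpness statement concerns the bound $\psi_k$. For the true backward error of the endpoint rule, our results place the asymptotic worst-case constant between $\pi/2$ and $\sqrt\pi$.

## 7. Conclusion

Hallman and Gu found that LSMB gains little over running LSQR and LSMR together. We have shown that, in the worst case and in exact arithmetic, this limitation extends to other matrix-vector algorithms. Relative to the guarantee for the endpoint rule, no algorithm can asymptotically save more than 12% of the products when the error is measured against $\|A\|_2$. No deterministic algorithm can save more than 8% when it is measured against $\|A\|_F$. Replacing the linear filter implicit in LSQR and LSMR by a sine filter attains both optimal constants.

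These results do not limit the gains from preconditioning or on particular problems, and we have not analyzed rounding errors in the new iterates. One constant in the table remains undetermined: we do not know whether randomization can lower the coefficient $\pi^{2/3}$ for the Frobenius norm.
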